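\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Generic Complexity of Regularized Newton Methods for Vector Optimization: A Sharp Threshold in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regularized Newton method of order $m$ behaves on a generic smooth non-convex vector optimization problem with $p$ objectives and $n$ variables. Order one is steepest descent, and order two is cubic regularization. Let $\nu=\min\{n,p\}$. Uniformly over all runs in a compact set, the number of iterates that are not $\eps$-critical is $O(\eps^{-(1/m-1/\nu)})$ if $m<\nu$, $O(\log(1/\eps))$ if $m=\nu$, and $O(\log\log(1/\eps))$ if $m>\nu$. In the last case, every bounded run converges superlinearly to a strictly locally efficient point, and the model value certifies the distance to such a point. For every $m\le\nu$, we construct an open set of problems on which the stated bound is attained and on which the method can stall at a point that is not locally weakly efficient. The main tool is a quantitative Morse--Sard theorem for partial orders: for a generic objective, any set of $\eps$-critical points with pairwise comparable values is covered by a bounded number of balls of radius $O(\eps^{1/\nu})$.
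\end{abstract}

\section{Introduction}

We consider the vector optimization problem
\begin{equation}\tag{VOP}\label{vop}
\min_{x\in\R^n}\ f(x):=(f_1(x),f_2(x),\ldots,f_p(x))^\top ,
\end{equation}
where $f$ is smooth and $\R^p$ is ordered by a polyhedral cone $K$. No convexity is assumed.

For $p=1$, the typical behavior of descent methods is well understood, because a generic function has only non-degenerate critical points. On such a function, bounded runs of gradient descent converge linearly, possibly to a saddle point. Bounded runs of the cubic regularized Newton method of Nesterov and Polyak \cite{NP} converge quadratically to a strict local minimizer, whatever the initial point. This article finds the corresponding picture for every $p$.

\subsection{Literature survey}

The parameter-free steepest descent method is due to Fliege and Svaiter \cite{FS}. Fliege et al.\ \cite{FVV} showed that it finds an $\eps$-critical point in $O(\eps^{-2})$ iterations. Fliege et al.\ \cite{FDS} introduced the multi-objective Newton method and proved its local quadratic convergence for strongly convex objectives. Calder\'on et al.\ \cite{CDM} extended to several objectives the high-order regularization of Birgin et al.\ \cite{BGMST}, whose bound at order $m$ is $O(\eps^{-(m+1)/m})$. Cristofari et al.\ \cite{CDLL} used such models to reconstruct Pareto fronts.

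Ghosh \cite{Ghosh} proposed cubic regularization for \eqref{vop}, with the aim of reaching weakly efficient points rather than merely critical ones. That article reports a global rate $O(k^{-2/3})$, and a local quadratic rate when all scalarized Hessians are positive definite. Gon\c{c}alves et al.\ \cite{GGM} proved an $O(\eps^{-3/2})$ bound for a cubic method with inexact derivatives, and fast convergence to a local Pareto point under local strong convexity. Wu et al.\ \cite{WWH} treated regularized Newton methods for convex problems. The single-point bounds in these works have the same exponent for every $p$, and the guarantees of fast convergence rest on convexity.

The geometry of generic problems was studied much earlier, starting with Smale \cite{Smale}. The result closest to ours is due to Wan \cite{Wan1,Wan2}; see also the survey \cite{LP}. Using Kuo's characterization of sufficient jets \cite{Kuo}, Wan proved that for a generic $f$, the Taylor polynomial of degree $\min\{n,p\}+1$ at a point decides whether that point is a local Pareto optimum. The number $\min\{n,p\}+1$ is therefore his. His theorem concerns one point at a time and does not address algorithms. Quantitative Sard theorems based on Taylor approximation and semialgebraic geometry go back to Yomdin \cite{Yomdin}. They do not involve an order on the values.

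\subsection{Motivation}

The aim of \cite{Ghosh} cannot be met for all smooth objectives, even when $p=1$, because of degenerate saddle points. The natural question is whether it can be met for generic objectives. If it cannot, one would like to know which order of regularization is needed, and what each order costs.

The scalar argument does not answer these questions. Pareto critical points are not isolated, and degenerate ones survive every small perturbation of $f$. Local error bounds deteriorate near the degenerate points, so they cannot be patched together by compactness. Moreover, a descent sequence can pass close to the critical set many times, with different objectives active on each occasion.

\subsection{Work done}

Let $\nu:=\min\{n,p\}$. For a generic $f$, we prove the following (Theorems \ref{thm:generic} and \ref{thm:main}).

\begin{center}
\begin{tabular}{llll}
\toprule
Order & Iterates not $\eps$-critical & Convergence of $x^k$ & Limit locally efficient\\
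\midrule
$m<\nu$ & $O(\eps^{-(1/m-1/\nu)})$ & $O(k^{-m/(\nu-m)})$ & not always\\
$m=\nu$ & $O(\log(1/\eps))$ & r-linear & not always\\
$m>\nu$ & $O(\log\log(1/\eps))$ & q-order at least $m/\nu$ & always, and strictly\\
\bottomrule
\end{tabular}
\end{center}

The constants in the second column depend on the problem but not on the initial point. Theorem \ref{thm:sharp} shows that the first two entries of that column, and the threshold in the last column, are exact. Thus, when $n\ge p$, order $p$ plays the role of scalar gradient descent, and order $p+1$ plays the role of the scalar cubic method. In particular, when $n\geq p$, the generic complexity of cubic regularization is $\log(1/\eps)$ for two objectives and $\eps^{-(p-2)/(2p)}$ for $p\ge3$.

Section \ref{sec:prelim} contains the notation and three auxiliary lemmas. Section \ref{sec:main} states the method, proves the geometric results, and derives the convergence theorem. Section \ref{sec:sharp} gives the lower bounds, and Section \ref{sec:concl} concludes.

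\section{Preliminaries}\label{sec:prelim}

\begin{framed}
\noindent The following assumptions are in force throughout.
\begin{enumerate}[(i)]
\item The objective $f:\R^n\to\R^p$ is of class $C^\infty$.
\item The cone $K$ is pointed and polyhedral, and has non-empty interior. Its dual cone $K^*$ is generated by a fixed set $C=\{\xi^1,\ldots,\xi^\ell\}$ of unit vectors.
\end{enumerate}
\end{framed}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $B(x,t)$ is a closed ball, and $\Delta$ is the unit simplex of $\R^\ell$.
\item $g_i:=\la f,\xi^i\ra$, and $g_\lambda:=\sum_i\lambda_ig_i$ for $\lambda\in\Delta$. The relation $f(y)\preceq f(x)$ means $g_i(y)\le g_i(x)$ for all $i$. The relation $f(y)\prec f(x)$ means that all these inequalities are strict.
\item $s(x):=\min_{\lambda\in\Delta}\|\nabla g_\lambda(x)\|$ and $\phi_x(y):=\max_i\,(g_i(y)-g_i(x))$.
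\item $\mathcal P$ is the space of polynomial maps $\R^n\to\R^p$ of degree at most $\nu+1$, and $j_xf\in\mathcal P$ is the Taylor polynomial of $f$ at $x$. For $P\in\mathcal P$, we put $P_i:=\la P,\xi^i\ra$. The norm of a polynomial is the norm of its coefficient vector.
\item A superscript, as in $s^Q$, indicates that $g_1,\ldots,g_\ell$ are replaced by $Q_1,\ldots,Q_\ell$.
\end{itemize}

\begin{definition}
A point $x$ is \emph{$\eps$-critical} if $s(x)\le\eps$, and \emph{Pareto critical} if $s(x)=0$. It is \emph{locally weakly efficient} if $\phi_x\ge0$ near $x$. We call it \emph{strictly locally efficient} if $\phi_x(y)\ge c\|y-x\|^{\nu+1}$ for some $c>0$ and all $y$ near $x$. A \emph{chain} is a set of points whose values under $f$ are pairwise comparable.
\end{definition}

We use Sard's theorem, the Erd\H{o}s--Szekeres theorem on monotone subsequences, and the following facts from \cite{BCR,vdD}. The \emph{complexity} of a semialgebraic set is a bound on the number of variables and on the number and degrees of the polynomials that describe it.
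\begin{itemize}
\item A set defined from semialgebraic sets by a fixed first-order formula is semialgebraic. Its complexity and its number of connected components are bounded in terms of the complexities of those sets.
\item Semialgebraic sets and functions admit $C^1$ cell decompositions. Every semialgebraic set is a finite union of manifolds, each diffeomorphic to an open cube by a $C^\infty$ semialgebraic map.
\item A point can be selected semialgebraically from each member of a semialgebraic family of non-empty sets. In particular, a semialgebraic curve in the image of a semialgebraic map lifts to a piecewise $C^1$ curve. Every point in the closure of a semialgebraic set is the endpoint of a semialgebraic arc in the set (curve selection).
\item A semialgebraic function of a small variable $t>0$ is given by a convergent Puiseux series. It is either identically zero or asymptotic to $ct^q$, with $c\ne0$ and $q\in\mathbb Q$.
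\end{itemize}

The first lemma is a known consequence of the Puiseux theorem with parameters \cite{Pawlucki}. We include a direct proof.

\begin{lemma}\label{lem:der}
Let $U\subset\R^d$ be open, and let $G:U\times(0,1)\to\R$ be semialgebraic. For every $u\in U$ outside a semialgebraic set of dimension less than $d$, the function $G$ is $C^1$ near $(u,\kappa)$ for all small $\kappa$, and
\[
\|\nabla_uG(u,\kappa)\|=O(|G(u,\kappa)|)\quad\text{as }\kappa\downarrow0 .
\]
\end{lemma}

\begin{proof}
By cell decomposition, it suffices to work on an open cell $\{u\in U',\ 0<\kappa<\kappa_0(u)\}$, with $\kappa_0$ continuous, on which $G$ is $C^1$ and $G$ and its partial derivatives have constant signs. We may assume $G\ne0$ there. Fix a coordinate $u_l$. For each $u$, the ratio $|\partial_{u_l}G/G|$ has a limit in $[0,\infty]$ as $\kappa\downarrow0$.

Suppose that the semialgebraic set where this limit is infinite has non-empty interior. Then it contains a compact segment parallel to the $l$-th axis. For any two distinct points $u,u'$ of the segment, Fatou's lemma gives $\bigl|\log|G(u',\kappa)/G(u,\kappa)|\bigr|\to\infty$. But two points of the segment have the same Puiseux exponent, since $\mathbb Q$ is countable. This is a contradiction.
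\end{proof}

Call a semialgebraic set $W\subset\R^k$ \emph{flat} if it contains no $C^1$ semialgebraic curve along which all coordinates have positive derivatives. Call a sequence in $\R^k$ \emph{increasing} if every coordinate increases strictly.

\begin{lemma}\label{lem:flat}
The length of an increasing sequence in a flat set is bounded in terms of the complexity of the set.
\end{lemma}

\begin{proof}
We first note that the closure of a flat set $H$ is flat. Let $\gamma(u)$ be a curve in $\overline H$ with positive velocity, and select $\gamma(u,\kappa)\in H$ within distance $\kappa$ of $\gamma(u)$. Lemma \ref{lem:der}, applied to the coordinates of the difference, gives $\partial_u\gamma(u,\kappa)\to\gamma'(u)$ for some $u$. Hence $H$ is not flat.

Now we use induction on $d=\dim W$. If $d=0$, the cardinality of $W$ is bounded. Let $d\ge1$. At a point near which $W$ is a $d$-dimensional $C^1$ manifold, the tangent space $T$ contains no positive vector. By Gordan's alternative, $T$ has a non-zero non-negative normal vector. Choose one with minimal support $I$. By minimality, the projection of $T$ onto $\R^I$ is a hyperplane with a positive normal. Thus $W$ is the union of a set of lower dimension, which is covered by the induction hypothesis, and of manifolds $W_I$ on which this property holds with a fixed $I$. It suffices to bound increasing sequences in the projection $H\subset\R^I$ of $W_I$.

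By the constant rank theorem, $H$ is a countable union of $C^1$ hypersurfaces with positive normals, so $\dim H=|I|-1\le d$. Lifting curves to $W_I$ shows that $H$ is flat. Let $\Sigma$ be the set of points of $\overline H$ near which $\overline H$ is not a $C^1$ hypersurface with positive normal. Then $\dim\Sigma<|I|-1$. Indeed, otherwise $\Sigma$ would contain a relatively open piece of the hypersurface part of $\overline H$. That piece would contain a point of $H$, at which the normal is positive. Since $\Sigma$ is flat, its increasing sequences have length at most some $J_1$, by induction.

Let $J_2$ bound the number of components of the intersection of $\overline H$ with an open coordinate box. Given a sufficiently long increasing sequence in $H$, use its terms as corners of $J_1+1$ successive open boxes, each containing $J_2+1$ terms. Points taken from successive boxes form an increasing sequence, so one box $D$ misses $\Sigma$. Two terms $v<v'$ then lie in the same component $\Gamma$ of $\overline H\cap D$.

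The set $\Gamma$ is a connected $C^1$ hypersurface that is closed in $D$. By the Jordan--Brouwer theorem for closed hypersurfaces, it separates $D$ into two sides, and its positive normal points everywhere to the same side. The line through $v$ and $v'$ meets $\Gamma$ transversally, and always crosses it in the same direction. It therefore meets $\Gamma$ at most once, a contradiction.
\end{proof}

The last lemma is a standard Ramsey-type fact; compare \cite{BM}.

\begin{lemma}\label{lem:geo}
Given $b>1$ and $J\in\mathbb N$, every sufficiently large finite set of real numbers contains a number $z$ and numbers $a_1,\ldots,a_J$, all strictly on one side of $z$, with $|a_{j+1}-z|\ge b|a_j-z|$.
\end{lemma}

\begin{proof}
Bisect the convex hull of the set. Keep the points in a half that contains at least half of them, and record the opposite endpoint. Repeat until one point $z$ remains. If $D_k$ is the diameter at stage $k$, then $D_{k+1}\le D_k/2$, and the $k$-th recorded point is at a distance between $D_k/2$ and $D_k$ from $z$. The number of stages tends to infinity with the size of the set. Thin out the recorded points, keep those on the more frequent side of $z$, and reverse their order.
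\end{proof}

\section{Regularization of Order $m$}\label{sec:main}

\subsection{The method}

For an integer $m\ge1$ and $M>0$, define
\[
q_M(x,d):=\max_{1\le i\le\ell}\ \sum_{j=1}^m\frac1{j!}D^jg_i(x)[d]^j+\frac{M}{(m+1)!}\|d\|^{m+1}.
\]
Let $d_M(x)$ be any global minimizer of $q_M(x,\cdot)$, and let $\beta_M(x)\le0$ be the minimum value. For $m=2$, these are the cubic step and the model value of \cite{Ghosh}.

\begin{framed}
\noindent\textbf{Algorithm 1.} Regularized Newton method of order $m$ for \eqref{vop}.
\begin{description}
\item[Step 1] (\emph{Initialization}). Choose $x^0\in\R^n$ and $M_0>0$. Set $k\leftarrow0$.
\item[Step 2] (\emph{Regularization}). Find the first $M$ among $M_0,2M_0,4M_0,\ldots$ such that
\begin{equation}\label{eq:test}
\phi_{x^k}\bigl(x^k+d_M(x^k)\bigr)\le\beta_M(x^k)-\frac{M}{2(m+1)!}\|d_M(x^k)\|^{m+1}.
\end{equation}
\item[Step 3] (\emph{Update}). Put $x^{k+1}:=x^k+d_M(x^k)$, $r_k:=\|d_M(x^k)\|$ and $\beta_k:=\beta_M(x^k)$. Set $k\leftarrow k+1$ and go to Step 2.
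\end{description}
\end{framed}

A stopping rule is given in Theorem \ref{thm:main}(iii). Write
\[
\delta_k:=\min_i\bigl(g_i(x^k)-g_i(x^{k+1})\bigr)\quad\text{and}\quad\sigma:=\frac{M_0}{2(m+1)!}.
\]
The following estimates are of the usual kind; see \cite{NP,BGMST}.

\begin{lemma}\label{lem:basic}
Algorithm 1 is well defined. For every compact set $S$, there is $c_1>0$ such that, whenever $x^k\in S$,
\begin{align}
\delta_k&\ge|\beta_k|+\sigma r_k^{m+1},\label{H1}\\
s(x^{k+1})&\le c_1r_k^m,\label{H2}\\
\phi_{x^k}(y)&\ge\beta_k-c_1\|y-x^k\|^{m+1}\quad\text{for all }y\in B(x^k,1).\label{H3}
\end{align}
\end{lemma}

\begin{proof}
For $x\in S$ and $M\ge M_0$, the inequality $\beta_M(x)\le0$ bounds $\|d_M(x)\|$ by a constant $r\ge1$. Let $L$ be a Lipschitz constant of all $D^mg_i$ on a ball containing $S+B(0,r)$. For $\|d\|\le r$, the Taylor polynomial of degree $m$ approximates $g_i(x+d)$ within $L\|d\|^{m+1}/(m+1)!$, and its gradient approximates $\nabla g_i(x+d)$ within $L\|d\|^m/m!$. Hence \eqref{eq:test} holds once $M\ge2L$, and the accepted $M$ is at most $\max\{M_0,4L\}$. This also gives \eqref{H3}, while \eqref{H1} follows from \eqref{eq:test}. At the minimizer of the model, some convex combination of the gradients of the Taylor polynomials has norm $Mr_k^m/m!$. This gives \eqref{H2}.
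\end{proof}

By \eqref{H1}, the iterates form a chain and stay in the level set $\{x:f(x)\preceq f(x^0)\}$.

\subsection{A generic non-degeneracy condition}

For a scale $t>0$ and a level $z\in\R^\ell$, define
\[
R_{t,z}(y):=\min_{\lambda\in\Delta}\Bigl\{t\|\nabla g_\lambda(y)\|+\sum_{i=1}^\ell\lambda_i|g_i(y)-z_i|\Bigr\}.
\]
This residual is small when $y$ is nearly critical and the objectives that carry the multiplier are near the level $z$.

For $P\in\mathcal P$, the set $\{\|y-x\|:R^P_{t,z}(y)\le\delta\}$ has at most $N'$ components, where $N'$ is independent of $P,x,t,z$ and $\delta$. We fix $N:=2N'+1$. The \emph{shells} of $B(x,t)$ are the sets
\[
\Bigl\{y:\ \frac t2\Bigl(1+\frac{j-1}N\Bigr)\le\|y-x\|\le\frac t2\Bigl(1+\frac jN\Bigr)\Bigr\},\qquad j=1,\ldots,N.
\]

\begin{definition}\label{def:reg}
The map $f$ is \emph{regular on} a compact set $S$ if there is $\eta\in(0,1]$ with the following property. For all $x\in S$, $t\in(0,\eta]$ and $z\in\R^\ell$, the inequality $R_{t,z}>\eta t^{\nu+1}$ holds throughout at least one shell of $B(x,t)$. The map is \emph{regular} if it is regular on every compact set.
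\end{definition}

\begin{theorem}\label{thm:generic}
For every $C^\infty$ map $f_0:\R^n\to\R^p$, the map $f_0+a$ is regular for almost every $a\in\mathcal P$. Moreover, for every compact set $S$, the maps that are regular on $S$ contain an open and dense subset of $C^\infty(\R^n,\R^p)$, in the topology of uniform convergence of derivatives on compact sets.
\end{theorem}

\begin{proof}
\emph{Step 1: the exceptional set.} For $\kappa\in(0,1)$, let $Z_\kappa\subset\mathcal P\times\R^n$ consist of the pairs $(P,x)$ for which there are $t\in(0,\kappa]$ and $z$ such that every shell of $B(x,t)$ contains a point with $R^P_{t,z}\le\kappa t^{\nu+1}$. By the choice of $N$, one component of the set of radii of such points then meets three of the $N$ radial intervals. Hence there is a \emph{full} shell, in which every sphere about $x$ contains such a point.

The set $Z:=\bigcap_\kappa\overline{Z_\kappa}$ is closed and semialgebraic. The condition
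\begin{equation}\label{eq:avoid}
(j_xf,x)\notin Z\quad\text{for all }x\in S
\end{equation}
is therefore open in $f$. The sets $\overline{Z_\kappa}$ are nested. So, under \eqref{eq:avoid}, compactness gives one $\kappa$ with $(j_xf,x)\notin Z_\kappa$ for all $x\in S$. On $B(x,t)$, the residuals of $f$ and $j_xf$ differ by $O(t^{\nu+2})$. Thus \eqref{eq:avoid} implies regularity on $S$.

Define the $C^\infty$ map $\Theta(P,x):=P-j_xf_0$. If $a\notin\Theta(Z)$, then $f_0+a$ satisfies \eqref{eq:avoid} for every $S$. It remains to prove that $\Theta(Z)$ has measure zero.

\emph{Step 2: a degenerating family.} Suppose that it does not. By Sard's theorem, there are an open ball $U\subset\R^{\dim\mathcal P}$ and a $C^1$ semialgebraic map $\varphi:U\to Z$ such that $\Theta\circ\varphi$ has an invertible derivative everywhere. For each $(u,\kappa)$, select semialgebraically a pair $(P,x)\in Z_\kappa$ within distance $\kappa$ of $\varphi(u)$, together with $t$, $z$ and a full shell. For each $r\in(0,1)$, select a point $y$ on the sphere lying at the fraction $r$ across this shell, and a multiplier $\lambda\in\Delta$, such that
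\begin{equation}\label{eq:deg}
t\|\nabla P_\lambda(y)\|+\sum_i\lambda_i|w_i|\le\kappa t^{\nu+1},\qquad\text{where }w_i:=P_i(y)-z_i .
\end{equation}

Apply Lemma \ref{lem:der}, in the variables $(u,r)$, to the coordinates of $(P,x)-\varphi(u)$, of $y-x$ and of $w$. Fix a $u$ for which the conclusions hold for all but finitely many $r$. As a function of $\kappa$, each $\lambda_i$ is either zero or has a rational leading exponent. There are only countably many such patterns. So we can choose distinct admissible values $r_0,\ldots,r_{\nu+1}$ with the same pattern. Denote the corresponding data by $y_j$, $\lambda_{ji}$ and $w_{ji}$. As $\kappa\downarrow0$, we have, with a fixed $c>0$,
\begin{equation}\label{eq:comp}
\lambda_{ji}=O(\lambda_{0i})\qquad\text{and}\qquad\|y_j-y_k\|\ge ct\quad(j\ne k).
\end{equation}

\emph{Step 3: differentiation.} Lemma \ref{lem:der} gives $\partial_u(P,x)\to D\varphi(u)$. Hence, for small $\kappa$, the $u$-derivative of $a:=\Theta(P,x)$ has a uniformly bounded inverse. Fix $e\in\operatorname{int}K$. For a scalar polynomial $\pi$ of degree at most $\nu+1$, let a dot denote the derivative, at fixed $\kappa$, in the $u$-direction for which $\dot a=\pi e$. All dotted quantities are linear in $\pi$, and
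\[
\dot x=O(\|\pi\|),\qquad\dot y_j-\dot x=O(t\|\pi\|),\qquad\dot w_{ji}=O(|w_{ji}|\,\|\pi\|).
\]
Differentiating $P=a+j_xf_0$ gives
\[
\dot P(y)=\pi(y)e+\frac1{(\nu+1)!}D^{\nu+2}f_0(x)[\dot x][y-x]^{\nu+1}.
\]
Therefore, the vectors $b_j:=P(y_j)$ satisfy
\begin{equation}\label{eq:bdot}
\dot b_j=\pi(y_j)e+DP(y_j)\dot y_j+O(t^{\nu+1}\|\dot x\|).
\end{equation}

Put $\xi_j:=\sum_i\lambda_{ji}\xi^i$. By \eqref{eq:deg} and \eqref{eq:comp},
\[
\la\xi_j,\dot b_j-\dot b_0\ra=\sum_i\lambda_{ji}(\dot w_{ji}-\dot w_{0i})=O(\kappa t^{\nu+1}\|\pi\|).
\]
Also $\|DP(y_j)^\top\xi_j\|\le\kappa t^\nu$, and $\la\xi_j,e\ra$ is bounded away from zero. Take the inner product of \eqref{eq:bdot} with $\xi_j$. Since $t\le\kappa$, and both $\dot x$ and $\dot y_j$ equal $\dot y_0+O(t\|\pi\|)$, we obtain
\begin{equation}\label{eq:key}
|\pi(y_j)|=O\bigl(\|\dot b_0\|+\kappa t^\nu\|\dot y_0\|+\kappa t^{\nu+1}\|\pi\|\bigr),\qquad j=0,\ldots,\nu+1 .
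\end{equation}

\emph{Step 4: choice of $\pi$.} For $d\in\{\nu,\nu+1\}$ and $\alpha\in\R^{d+1}$ with $\max_j|\alpha_j|=1$, let
\[
\pi(y):=\sum_{j=0}^d\alpha_j\prod_{0\le k\le d,\ k\ne j}\frac{\la y-y_k,y_j-y_k\ra}{\|y_j-y_k\|^2}.
\]
Then $\pi(y_j)=\alpha_j$ for $j\le d$, and $\|\pi\|=O(t^{-d})$ by \eqref{eq:comp}.

If $\nu=p$, take $d=p$, and choose $\alpha$ to satisfy the $p$ linear equations $\dot b_0=0$. Since $\dot y_0=O(t^{-\nu})$, the estimate \eqref{eq:key} gives $1=O(\kappa)$.

If $\nu=n$, take $d=n+1$, and choose $\alpha$ to satisfy the $n+1$ linear equations $\alpha_0=0$ and $\dot y_0=0$. Then $\dot x=O(t^{-\nu})$, so \eqref{eq:bdot} gives $\dot b_0=O(t)$. Again \eqref{eq:key} gives $1=O(\kappa)$.

Both conclusions are false for small $\kappa$, which completes the proof.
\end{proof}

\subsection{Nearly critical points on a chain}

The Pareto critical set typically has positive dimension. The next theorem shows that a chain can nevertheless come close to criticality only in a bounded number of small regions.

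\begin{theorem}\label{thm:chain}
Let $f$ be regular on a compact set $S$. There are $J_0$ and $\Lambda$ such that, for every $\eps>0$, every chain of $\eps$-critical points in $S$ is covered by $J_0$ balls of radius $\Lambda\eps^{1/\nu}$ centered at points of the chain.
\end{theorem}

\begin{proof}
Let $\eta$ be as in Definition \ref{def:reg}. Choose $A>0$ such that, for $x\in S$, $T=j_xf$ and $\|y-x\|\le1$,
\begin{equation}\label{eq:taylor}
|g_i(y)-T_i(y)|\le A\|y-x\|^{\nu+2},\qquad\|\nabla g_i(y)-\nabla T_i(y)\|\le A\|y-x\|^{\nu+1}.
\end{equation}
Put $A_1:=A(1+2(\nu+2)\sqrt n)$ and $\eta_1:=\eta/(2\ell n^{(\nu+1)/2})$. Fix $\tau\in(0,\eta]$ with
\begin{equation}\label{eq:tau}
(2+2A_1+3A)\tau<\eta_1,
\end{equation}
and let $\Lambda:=\tau^{-1/\nu}$. It suffices to bound the size of a finite chain of $\eps$-critical points whose mutual distances are at least $\Lambda\eps^{1/\nu}$. Suppose that such a chain is very large. In each extraction below, the number of retained points tends to infinity with the original number, uniformly in $\eps$.

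\emph{Step 1: extraction.} Retain a subset of diameter at most $\tau/\sqrt n$, and list it in non-decreasing order of $f$. Rotate the axes so that no two of its points share a coordinate. By the Erd\H{o}s--Szekeres theorem, and after reflecting some axes, we may assume that the list is increasing.

Let $\zeta(y)$ be the sum of the coordinates of $y$. Apply Lemma \ref{lem:geo} to the values of $\zeta$, with $b=2\sqrt n$, and move the origin to the distinguished point $x\in S$. If the selected points precede $x$, replace $f(y)$ by $-f(-y)$. These operations preserve $\eta$, $A$ and $\eps$-criticality. We obtain an increasing sequence $y_1,y_2,\ldots$ with $f(y_j)\preceq f(y_{j+1})$, lying in
\[
\Omega:=\{y>0:\ \Lambda\eps^{1/\nu}\le\zeta(y)\le\tau\}.
\]
On $\Omega$, we have $\|y\|\le\zeta\le\sqrt n\|y\|$ and $\eps\le\tau\zeta^\nu$. Both $\zeta(y_j)$ and $\|y_j\|$ at least double at each step.

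Let $Q_i:=T_i+2A\zeta^{\nu+2}$. On $\Omega$,
\begin{equation}\label{eq:Q}
A\zeta^{\nu+2}\le Q_i-g_i\le3A\zeta^{\nu+2},\qquad\|\nabla Q_i-\nabla g_i\|\le A_1\zeta^{\nu+1}.
\end{equation}
Thus each $Q_i(y_j)$ is strictly increasing in $j$. Moreover, there are $\lambda_j\in\Delta$ with
\[
\|\nabla Q_{\lambda_j}(y_j)\|\le\chi(y_j),\qquad\text{where }\chi:=\eps+A_1\zeta^{\nu+1}.
\]
Apply Lemma \ref{lem:geo} to the values of $Q_1,\ldots,Q_\ell$ in turn. This gives $z\in\R^\ell$ and a subsequence along which each $w_i:=Q_i-z_i$ behaves in one of two ways. Either it is positive and at least doubles at each step, or it is negative and its modulus at least halves at each step.

\emph{Step 2: complementarity.} Fix $i$. We claim that only a bounded number of indices $j$ satisfy
\begin{equation}\label{eq:bad}
\lambda_{ji}|w_i(y_j)|\ge\eta_1\zeta(y_j)^{\nu+1}.
\end{equation}
Consider the weight
\[
\omega(\zeta):=1+\frac2{\eta_1}\bigl(A_1\zeta+\tau-\eps\zeta^{-\nu}\bigr).
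\]
By \eqref{eq:tau}, we have on $\Omega$
\[
1\le\omega<2\qquad\text{and}\qquad\frac{\omega'}{\omega}\ge\frac{\chi}{\eta_1\zeta^{\nu+1}}.
\]
Let $\Phi:=w_i/\omega$ in the positive case and $\Phi:=w_i\omega$ in the negative case. In both cases, $\Phi(y_j)$ is strictly increasing.

Let $X$ be the set of $y\in\Omega$ at which $w_i$ has the relevant sign and some $\lambda\in\Delta$ satisfies $\|\nabla Q_\lambda\|\le\chi$ and $\lambda_i|w_i|\ge\eta_1\zeta^{\nu+1}$. The image of $X$ under $y\mapsto(y,Q_1,\ldots,Q_\ell,\Phi)$ is flat. Indeed, suppose that all these quantities have positive derivatives along a curve in $X$. Then $\dot\zeta\ge\|\dot y\|$ and $\dot w_i>|w_i|\dot\zeta\,\omega'/\omega$. This gives the contradiction
\[
\chi\dot\zeta\ \ge\ \sum_l\lambda_l\dot Q_l\ \ge\ \lambda_i\dot w_i\ >\ \chi\dot\zeta .
\]
The complexity of the image depends only on $n$, $\nu$ and $\ell$. The claim now follows from Lemma \ref{lem:flat}.

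\emph{Step 3: conclusion.} Discard the points that satisfy \eqref{eq:bad} for some $i$. The others lie in
\[
X':=\Bigl\{y\in\Omega:\ \|\nabla Q_\lambda\|\le\chi\ \text{ and }\ \sum_i\lambda_i|w_i|\le\ell\eta_1\zeta^{\nu+1}\ \text{ for some }\lambda\in\Delta\Bigr\}.
\]
The set $\{\|y\|:y\in X'\}$ has a bounded number of components. If enough points remain, one component contains two of the numbers $\|y_j\|$. It then contains an interval $[t/2,t]$ with $t\le\tau$. For $y\in X'$ with $\|y\|\le t$, the estimates \eqref{eq:Q} and \eqref{eq:tau} give
\[
R_{t,z}(y)\le(\sqrt n\,t)^{\nu+1}\bigl(\ell\eta_1+(1+2A_1+3A)\tau\bigr)\le\eta t^{\nu+1}.
\]
Every shell of $B(x,t)$ contains such a point. This contradicts regularity.
\end{proof}

\begin{corollary}\label{cor:count}
Let $f$ be regular on a compact set $S$. There is $c>0$ with the following property. If $\eps,\delta>0$, and $y_1,\ldots,y_J\in S$ are $\eps$-critical points with $g_i(y_{j+1})\ge g_i(y_j)+\delta$ for all $i$ and $j$, then
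\[
J\le c\bigl(1+\eps^{1+1/\nu}/\delta\bigr).
\]
\end{corollary}

\begin{proof}
For $\eps\ge1$, the claim follows from the boundedness of $f$ on $S$. Let $\eps<1$. By passing to equally spaced indices, it suffices to bound $J$ when $\delta=\Lambda'\eps^{1+1/\nu}$, for a large constant $\Lambda'$. By Theorem \ref{thm:chain}, we may assume that the points lie in one ball $B(x,\Lambda\eps^{1/\nu})$ with $x\in S$.

On this ball, $T=j_xf$ approximates $f$ within $O(\eps^{1+1/\nu})$, and $DT$ approximates $Df$ within $O(\eps)$. So the points lie in $X:=\{s^T\le\eps'\}$, where $\eps'$ is a fixed multiple of $\eps$. Define
\[
\Psi(y):=\bigl(T_i(y)+\eps'\la v,y\ra\bigr)_{1\le i\le\ell,\ v\in\{-1,1\}^n}.
\]
For large $\Lambda'$, the sequence $\Psi(y_j)$ is increasing. If $\Psi$ had positive velocity along a curve in $X$, we would have $\dot T_i>\eps'\|\dot y\|$ for all $i$, contrary to $s^T\le\eps'$. Hence $\Psi(X)$ is flat, and Lemma \ref{lem:flat} applies.
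\end{proof}

We also need three local consequences of regularity. The first two are pointwise statements in the spirit of \cite{Kuo,Wan1}. The third is uniform in the base point.

\begin{lemma}\label{lem:local}
Let $f$ be regular.
\begin{enumerate}[(i)]
\item For every $\bar x$, there is $c>0$ such that, for all $y$ near $\bar x$ with $f(\bar x)\preceq f(y)$,
\[
s(y)\ge c\|y-\bar x\|^\nu\quad\text{and}\quad s(y)\ge c\,\psi(y)^{\nu/(\nu+1)},\qquad\text{where }\psi(y):=\min_i\,(g_i(y)-g_i(\bar x)).
\]
\item If $\phi_{\bar x}(y)\ge-c\|y-\bar x\|^{\nu+2}$ near $\bar x$ for some $c$, then $\bar x$ is strictly locally efficient.
\item Let $S$ be compact, with constant $\eta$. Suppose that $x\in S$, $0<t\le\eta$, and $\phi_x\ge-\eta t^{\nu+1}/(4N+1)$ on $B(x,t)$. Then $B(x,t)$ contains a strictly locally efficient point $y$ with $f(y)\preceq f(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), take $\bar x=0$, $f(0)=0$ and $T=j_0f$.

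(i) Both inequalities follow from $\|y\|s(y)\ge c'(\|y\|^{\nu+1}+\psi(y))$. Suppose that this fails arbitrarily near $0$ for every $c'>0$. With $A$ as in \eqref{eq:taylor}, put $Q_i:=T_i+A\|y\|^{\nu+2}$, so that $Q_i\ge g_i$ near $0$. Curve selection gives a semialgebraic arc $\gamma$ with $\|\gamma(t)\|=t$,
\[
w_i(t):=Q_i(\gamma(t))\ge0\qquad\text{and}\qquad t\,s^Q(\gamma(t))=o\bigl(t^{\nu+1}+\min_iw_i(t)\bigr).
\]
Since $w_i=O(t)$, the Puiseux expansions give $w_i\le2tw_i'$ and $\|\gamma'\|\le2$ for small $t$. For a multiplier $\lambda$ that attains $s^Q(\gamma(t))$, it follows that
\[
\min_iw_i\le\sum_i\lambda_iw_i\le4t\,s^Q(\gamma(t)).
\]
Hence $s^Q(\gamma(t))=o(t^\nu)$ and $\sum_i\lambda_iw_i=o(t^{\nu+1})$. Therefore $R_{t,0}(\gamma(r))=o(t^{\nu+1})$, uniformly for $r\in[t/2,t]$. This contradicts regularity.

(ii) Suppose that the conclusion fails. Curve selection, applied to $\max_iT_i$, gives an arc with $\|\gamma(r)\|=r$ and $\phi_0(\gamma(r))\le o(r^{\nu+1})$. Choose a positive $\delta=o(t^{\nu+1})$ such that $\phi_0\ge-\delta$ on $B(0,t)$ and $\phi_0(\gamma(r))\le\delta$ for $r\le t$.

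Each shell of $B(0,t)$ contains a ball $B(\gamma(r),h)$ with $h=t/(4N)$. Minimize $\phi_0(y)+3\delta\|y-\gamma(r)\|/h$ over this ball. The value at the center is at most $\delta$, and the values on the boundary are at least $2\delta$. So a minimizer $y$ is interior, and $|\phi_0(y)|\le\delta$. The optimality condition gives a $\lambda\in\Delta$, supported on the indices active in $\phi_0(y)$, with $\|\nabla g_\lambda(y)\|\le3\delta/h$. Thus every shell contains a point with $R_{t,0}\le(12N+1)\delta$. This contradicts regularity for small $t$.

(iii) Put $\delta:=\eta t^{\nu+1}/(4N+1)$ and $z_i:=g_i(x)$. Let $t_1<t_2$ be the radii of a shell on which $R_{t,z}>\eta t^{\nu+1}$. Minimize
\[
\phi_x(y)+\frac{4N\delta}{t}\max\{\|y-x\|-t_1,0\}
\]
over $B(x,t_2)$. The value at $x$ is zero, and the values on the boundary are at least $\delta$. So a minimizer $y$ is interior, and $-\delta\le\phi_x(y)\le0$. As in (ii), we get $R_{t,z}(y)\le(4N+1)\delta=\eta t^{\nu+1}$. Hence $\|y-x\|<t_1$, and $y$ is a local minimizer of $\phi_x$. It follows that $y$ is locally weakly efficient and $f(y)\preceq f(x)$. By (ii), it is strictly locally efficient.
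\end{proof}

\subsection{Convergence and complexity}

\begin{theorem}\label{thm:main}
Let $f$ be regular and $S$ compact, and fix $m\ge1$ and $M_0>0$. There are constants $c,\eps_0>0$ such that the following statements hold for every run of Algorithm 1 that stays in $S$ and every $\eps\in(0,\eps_0]$.
\begin{enumerate}[(i)]
\item The number of indices $k$ with $s(x^k)>\eps$ is at most
\[
\begin{cases}
c\,\eps^{-(1/m-1/\nu)}&\text{if }m<\nu,\\
c\log(1/\eps)&\text{if }m=\nu,\\
c\log\log(1/\eps)&\text{if }m>\nu.
\end{cases}
\]
\item We have $\sum_kr_k\le c$, and $x^k$ converges to a Pareto critical point $\bar x$. The error $\rho_k:=\|x^k-\bar x\|$ is $O(k^{-m/(\nu-m)})$ if $m<\nu$, tends to zero r-linearly if $m=\nu$, and satisfies $\rho_{k+1}=O(\rho_k^{m/\nu})$ if $m>\nu$. The constants in these three asymptotic rates may depend on the run.
\item Let $m>\nu$. Then $\bar x$ is strictly locally efficient. Moreover, whenever
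\begin{equation}\label{eq:stop}
|\beta_k|\le\eps^{\nu+1}/c,
\end{equation}
there is a strictly locally efficient point $y$ with $\|y-x^k\|\le\eps$ and $f(y)\preceq f(x^k)$. The test \eqref{eq:stop} fails for $O(\log\log(1/\eps))$ indices $k$, uniformly over the runs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put
\[
\theta:=\frac{m(\nu+1)}{\nu(m+1)},
\]
so that $\theta-1$ has the sign of $m-\nu$. By \eqref{H1} and \eqref{H2},
\begin{equation}\label{eq:sdelta}
s(x^{k+1})\le c_2\,\delta_k^{m/(m+1)}.
\end{equation}
Let $0<\delta'<\delta$. The points $x^{k+1}$ with $\delta'<\delta_k\le\delta$ are $c_2\delta^{m/(m+1)}$-critical. Between any two of them, every $g_i$ drops by more than $\delta'$. Corollary \ref{cor:count} gives
\begin{equation}\label{eq:window}
\#\{k:\delta'<\delta_k\le\delta\}\le c_3\bigl(1+\delta^\theta/\delta'\bigr).
\end{equation}
Only a bounded number of the $\delta_k$ exceed $1/2$, because $f$ is bounded on $S$. Sum \eqref{eq:window} over the successive thresholds $2^{-j}$ if $\theta\le1$, and over the thresholds $2^{-\theta^j}$ if $\theta>1$. We obtain
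\begin{equation}\label{eq:total}
\#\{k:\delta_k>\delta\}=
\begin{cases}
O(\delta^{\theta-1})&\text{if }m<\nu,\\
O(\log(1/\delta))&\text{if }m=\nu,\\
O(\log\log(1/\delta))&\text{if }m>\nu.
\end{cases}
\end{equation}
By \eqref{eq:sdelta}, the inequality $s(x^{k+1})>\eps$ forces $\delta_k>(\eps/c_2)^{(m+1)/m}$. Since $(1-\theta)(m+1)/m=1/m-1/\nu$, part (i) follows.

(ii) We have $r_k\le(\delta_k/\sigma)^{1/(m+1)}$. By \eqref{eq:window}, the sum $\sum_kr_k$ is at most a constant multiple of
\[
\sum_{j\ge0}\bigl(1+2^{j(1-\theta)}\bigr)2^{-j/(m+1)}.
\]
This series converges because $\theta>m/(m+1)$. Hence $x^k\to\bar x$ for some $\bar x$, with $f(\bar x)\preceq f(x^k)$. By \eqref{H2}, $s(\bar x)=0$.

Let $\psi_k:=\psi(x^k)$, with $\psi$ as in Lemma \ref{lem:local}(i). That lemma and \eqref{eq:sdelta} give, for large $k$,
\[
\psi_k-\psi_{k+1}\ge\delta_k\ge c_4\psi_{k+1}^{1/\theta}.
\]
We also have $\sigma\sum_{j\ge k}r_j^{m+1}\le\psi_k$. If $m=\nu$, then $\psi_k$ decays geometrically, and so do $r_k$ and $\rho_k$.

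If $m<\nu$, then at most $O(\delta^{1-1/\theta})$ terms $\psi_k$ lie in $(\delta,2\delta]$, for small $\delta$. Summing over dyadic intervals gives $\psi_k=O(k^{-m(\nu+1)/(\nu-m)})$. By H\"older's inequality,
\[
\sum_{j=k}^{2k-1}r_j\le k^{m/(m+1)}(\psi_k/\sigma)^{1/(m+1)}=O(k^{-m/(\nu-m)}).
\]
Summation over $k,2k,4k,\ldots$ gives the bound on $\rho_k$.

If $m>\nu$, then Lemma \ref{lem:local}(i) and \eqref{H2} give $\rho_{k+1}^\nu=O((\rho_k+\rho_{k+1})^m)$. Since $\rho_k\to0$, this forces $\rho_{k+1}\le\rho_k$ for large $k$. Hence $\rho_{k+1}=O(\rho_k^{m/\nu})$.

(iii) By \eqref{H1}, $\beta_k\to0$. Passing to the limit in \eqref{H3} gives $\phi_{\bar x}(y)\ge-c_1\|y-\bar x\|^{m+1}$ near $\bar x$. As $m+1\ge\nu+2$, Lemma \ref{lem:local}(ii) applies. Under \eqref{eq:stop}, the estimate \eqref{H3} gives
\[
\phi_{x^k}\ge-(c^{-1}+c_1\eps)\,\eps^{\nu+1}\quad\text{on }B(x^k,\eps).
\]
For large $c$ and small $\eps_0$, Lemma \ref{lem:local}(iii) with $t=\eps$ provides $y$. The last assertion follows from $|\beta_k|\le\delta_k$ and \eqref{eq:total}.
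\end{proof}

\begin{remark}
Parts (i) and (ii) use only the inequalities $\delta_k\ge\sigma r_k^{m+1}$ and $s(x^{k+1})\le c_1r_k^m$. They therefore hold for any method with these two properties, including versions of Algorithm 1 that compute only a suitable approximate stationary point of the model. The passage from Lemma \ref{lem:local}(i) to the asymptotic rates follows the usual \L{}ojasiewicz argument \cite{AB}. The order $m/\nu$ parallels the order found in \cite{DN} for uniformly convex scalar functions.
\end{remark}

\section{Sharpness of the Results}\label{sec:sharp}

We now show that the conclusions for $m\le\nu$ cannot be improved on any dense class of problems. The construction uses the classical unfolding of the singularity $v^{\nu+1}$, which is Whitney's cusp when $\nu=2$.

\begin{theorem}\label{thm:sharp}
Let $n,p,K,M_0$ be given, and let $m\le\nu$. There is a non-empty open set $\mathcal U\subset C^\infty(\R^n,\R^p)$, containing regular maps with bounded level sets, such that every objective in $\mathcal U$ has the following properties.
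\begin{enumerate}[(i)]
\item There is a point $x^*$ that is not locally weakly efficient and is a fixed point of Algorithm 1.
\item There is $c>0$ such that, for every small $\eps>0$, some initial point gives $s(x^k)>\eps$ for all $k\le c\,\eps^{-(1/m-1/\nu)}$ if $m<\nu$, and for all $k\le c\log(1/\eps)$ if $m=\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the model problem.} Take a $\nu$-dimensional face of $K^*$. Let $E$ be its span, let $I$ index the generators in it, and let $\bar\xi$ be their average. Choose $e'\in\R^p$ with $\la\xi^i,e'\ra=0$ for $i\in I$ and $\la\xi^i,e'\ra>0$ for $i\notin I$. Choose $e\in E$ with $\la\xi^i,e\ra>0$ for $i\in I$ and $\la\bar\xi,e\ra=1$.

Identify $E\cap\bar\xi^\perp$ with $\R^{\nu-1}$. Every vector of $E$ is uniquely of the form $u+he$, with $u\in\R^{\nu-1}$ and $h\in\R$. The generators in the face span $E$, and $h$ is the average of their inner products with $u+he$. So there is $c_0>0$ such that
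\begin{equation}\label{eq:cone}
\la\xi^i,u+he\ra\le0\ \text{ for all }i\in I\quad\Longrightarrow\quad\|u\|\le-c_0h .
\end{equation}
For $x=(u,v,w)\in\R^{\nu-1}\times\R\times\R^{n-\nu}$, define
\[
f_0(x):=u+h_0(x)e-ve',\qquad h_0(x):=-v^{\nu+1}+\sum_{j=1}^{\nu-1}u_jv^j+\|w\|^2+\|x\|^{2\nu+2}.
\]

\emph{Step 2: persistence of the singular point.} Let $f$ be sufficiently close to $f_0$ in $C^{\nu+2}(B(0,1))$. Write its orthogonal projection onto $E$ as $\tilde u(x)+h(x)e$, and use $\tilde u$ as the new local coordinate $u$. By the implicit function theorem, we can shift $w$ by a function of $(u,v)$ so that $\partial_wh(u,v,0)=0$. In these coordinates, $h$ is $C^{\nu+1}$-close to $h_0$ near the origin.

Consider the map $(u,v)\mapsto(\partial_v^jh(u,v,0))_{j=1}^\nu$. For $h_0$, it vanishes at the origin and has the invertible derivative
\[
(u,v)\mapsto\bigl(1!\,u_1,\ldots,(\nu-1)!\,u_{\nu-1},-(\nu+1)!\,v\bigr).
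\]
For $h$, it therefore has a zero near the origin. Call the corresponding point $x^*$. Translate the coordinates and the values so that $x^*$ has coordinates zero and $f(x^*)=0$.

There is a coordinate box $V$ about $x^*$, of size independent of $f$, on which
\[
\|\partial_uh\|\le\frac1{2c_0},\qquad\lambda_{\min}(\partial_w^2h)\ge1,\qquad\frac12\le-\frac{\partial_v^{\nu+1}h(0,v,0)}{(\nu+1)!}\le2,
\]
and on which $\partial_vg_i$ is negative and bounded away from zero for $i\notin I$. In particular, $f(0,v,0)\prec0$ for small $v>0$. So $x^*$ is not locally weakly efficient.

\emph{Step 3: points that dominate $x^*$.} Let $x=(u,v,w)\in V$ satisfy $f(x)\preceq0$. By \eqref{eq:cone}, $h(x)\le0$ and $\|u\|\le c_0|h(x)|$. Therefore
\[
h(x)\ge h(0,v,w)-\tfrac12|h(x)|\ge-2|v|^{\nu+1}+\tfrac12\|w\|^2-\tfrac12|h(x)|.
\]
It follows that
\begin{equation}\label{eq:L1}
|h(x)|+\|w\|^2\le4|v|^{\nu+1}\le c_5\|x-x^*\|^{\nu+1},
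\end{equation}
where the distance is measured in the original coordinates and $c_5$ is independent of $f$.

Since $\partial_wh(u,v,0)=0$, we have
\[
\partial_vh(x)=\partial_vh(0,v,0)+O(\|u\|+\|w\|^2)=\partial_vh(0,v,0)+O(|v|^{\nu+1}).
\]
Thus $|\partial_vh(x)|\ge|v|^\nu/2$ near $x^*$. For $i\in I$, we have $\partial_vg_i=\la\xi^i,e\ra\partial_vh$. If there is an index $i\notin I$, then $\nu=n$ and the variable $w$ is absent. In that case, $g_i(x)\le0$ and $\|u\|=O(|v|^{\nu+1})$ force $v\ge0$ near $x^*$, so $\partial_vh(x)\le0$. In either case, the numbers $\partial_vg_i(x)$ have a common sign, and their moduli are at least a constant multiple of $|v|^\nu$. Together with \eqref{eq:L1}, this gives $c_6,t_1>0$ such that
\begin{equation}\label{eq:L2}
s(x)\ge c_6|h(x)|^{\nu/(\nu+1)}\quad\text{whenever }f(x)\preceq0\text{ and }\|x-x^*\|\le t_1 .
\end{equation}

\emph{Step 4: the iterates.} Fix $t_0\le1/2$ such that $B(x^*,2t_0)\subset V$ for all the maps $f$ under consideration. We may take $t_1\le t_0$. Let $\mathcal U$ consist of the maps $\tau f$, where $\tau>0$ is fixed and so small that $\tau c_5\le\sigma2^{-m-1}$. We also require that every trial step from $B(x^*,t_0)$ have length at most $t_0$. This holds for small $\tau$, because $\beta_M\le0$ implies that the length $r$ satisfies $r^{m+1}=O(\tau(r+r^m))$. For almost every small $a\in\mathcal P$, the map $\tau f_0+a$ lies in $\mathcal U$ and is regular. Its level sets are bounded, owing to the term $\|x\|^{2\nu+2}$.

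Run Algorithm 1 on $\tau f$ from a point with $f(x^0)\preceq0$, and let $\rho_k:=\|x^k-x^*\|$. The function $h$ is the average of the $g_i$ with $i\in I$. So, whenever $\rho_k\le t_0$, the estimates \eqref{H1} and \eqref{eq:L1} give
\begin{equation}\label{eq:slow}
\sum_{j=0}^kr_j^{m+1}\le\frac\tau\sigma|h(x^{k+1})|\le2^{-m-1}\rho_{k+1}^{\nu+1}.
\end{equation}
Since $m\le\nu$ and $\rho_{k+1}\le1$, we get $r_k\le\rho_{k+1}/2$, and hence $\rho_{k+1}\le2\rho_k$. Taking $x^0=x^*$ proves (i).

For (ii), take $x^0=(0,v,0)$ with $v>0$ small. Then $|h(x^k)|\ge|h(x^0)|\ge v^{\nu+1}/2$ for all $k$. By \eqref{eq:L2}, the criticality measure of $\tau f$ at $x^k$ is at least $c_7\rho_0^\nu$ as long as $\rho_k\le t_1$. This condition holds for all $k\le\log_2(t_1/\rho_0)$.

If $m<\nu$, let $k$ be the first index, if there is one, with $\rho_k>2\rho_0$. Then $\rho_k\le4\rho_0$. By \eqref{eq:slow} and H\"older's inequality,
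\[
\rho_0\le\sum_{j<k}r_j\le k^{m/(m+1)}(4\rho_0)^{(\nu+1)/(m+1)}.
\]
So $k$ is at least a constant multiple of $\rho_0^{-(\nu-m)/m}$. Choosing $v$ with $c_7\rho_0^\nu=2\eps$ proves both cases of (ii).
\end{proof}

\begin{remark}
For $n=p=m=2$ and $K=\R^2_+$, the model problem is, up to scaling,
\[
f(u,v)=(h+u,\ h-u)^\top,\qquad h=uv-v^3+(u^2+v^2)^3 .
\]
For small $\tau$, the test \eqref{eq:test} holds near $x^*$ for every $M\ge M_0$. So Theorem \ref{thm:sharp} applies to any rule that selects regularization parameters not smaller than $M_0$. In particular, the assertion in \cite{Ghosh} that the limit points of cubic regularization are weakly efficient needs further hypotheses. When $n,p\ge2$, genericity is not enough.
\end{remark}

\section{Conclusion and Final Remarks}\label{sec:concl}

On a generic problem, the behavior of the regularized Newton method is governed by the comparison of its order $m$ with $\nu=\min\{n,p\}$. Theorem \ref{thm:generic} provides a non-degeneracy condition that holds uniformly over points, levels and scales. Theorem \ref{thm:chain} turns it into a covering bound for the nearly critical points of any descent sequence. Theorems \ref{thm:main} and \ref{thm:sharp} then give the exact generic complexity for $m\le\nu$. They also show that convergence to a locally efficient point from every initial point is generically guaranteed precisely when $m>\nu$.

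The results have the following limitations, each of which suggests further work.
\begin{itemize}
\item The constants depend on $f$ and are not explicit. The bounds therefore describe the dependence on $\eps$ for a fixed problem, and do not replace the worst-case bounds over Lipschitz classes.
\item We count iterations, not arithmetic operations. The efficiency guarantee in Theorem \ref{thm:main}(iii) uses a global minimizer of a non-convex model.
\item The lower bounds concern the worst initial points, with the regularization parameter bounded away from zero. Random initial points, or parameters that tend to zero, may give faster convergence.
\item The proof of Theorem \ref{thm:chain} treats the generators of $K^*$ one at a time. We do not know whether the theorem holds for non-polyhedral cones.
\end{itemize}

\end{document}
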